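# Unbiased Low-Rank Sampling Beyond Mean Square: Higher Moments and Stability on Every Sample Path

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergent linear iteration can be run with independent unbiased low-rank samples in place of its matrix. The least rank that preserves mean-square stability is known to be the first integer above $\mathcal E$, the sum of the squared moduli of the eigenvalues. The samplers behind this threshold can nevertheless have exploding fourth moments and exploding sample paths. We show that the same threshold governs stability on every sample path, to leading order and in every dimension. With rank $\mathcal E+O(\sqrt{\mathcal E\log\mathcal E})$, a periodic sequence of unbiased distributions makes all trajectories converge exponentially. At rank one, the optimal worst-case and mean-square growth factors coincide. For a single fixed distribution, any rank above $\mathcal E+p-2$ stabilizes the $p$th moment, and an additive term of order $p$ is necessary. The main tool turns a second-moment bound for an unbiased sampler into a $p$th-moment bound, with arbitrarily small loss, by adding $O(p)$ to the rank.

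## 1 Introduction

A step of the iteration $x_{k+1}=Ax_k$ becomes cheaper when $A\in\mathbb R^{d\times d}$ is replaced by a random matrix $R_k$ of rank at most $r$ with $\mathbb ER_k=A$. Liu (2026) showed that, for independent samples, the best asymptotic growth factor of $\mathbb E\|x_k\|^2$ is
$$
q_r(A)=\max\Big\{\rho(A)^2,\frac{\mathcal E(A)}r\Big\},\qquad \mathcal E(A)=\sum_{i=1}^d|\lambda_i(A)|^2 .
$$
When $\rho(A)<1$, mean-square stable sampling is therefore possible exactly when $r>\mathcal E(A)$.

Mean-square stability leaves room for very large iterates. Take $A=aI_d$ with $a>0$ and $da^2=1/2$, and let $R_k=da\,e_ie_i^\top$ with $i$ uniform. This rank-one sampler is optimal in mean square. Starting from $e_1$, however, the iterate has norm $(da)^k$ with probability $d^{-k}$ and vanishes otherwise. Its second moment is $2^{-k}$, while its fourth moment is $(d/4)^k$. For $d>2$, no fixed rank-one distribution removes the exploding paths, because some sample must have trace at least $da=\sqrt{d/2}$.

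Two distributions used in alternation do remove them. Before each coordinate sample, apply $a\xi\xi^\top$, where $\xi$ has independent random signs. Both samples have mean $A$ and rank one, and
$$
(da\,e_ie_i^\top)(a\xi\xi^\top)e_j=\pm da^2e_i .
$$
Every trajectory now decays at the optimal mean-square rate.

The example raises two questions for general $A$ and $r$. How much rank makes every sample path converge? How much rank does one fixed distribution need to stabilize a higher moment? Both requirements are much stronger than mean-square stability, and for coordinate sampling their cost grows with $d$ even when $\mathcal E(A)$ is fixed.

We begin with moments. We show that a second-moment bound for one unbiased sample can be upgraded to a $p$th-moment bound by an additive increase in rank. For the optimal factor $q_{r,p}(A)$ of the $p$th moment, normalized to be comparable with $q_r(A)$, this gives
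$$
q_r(A)\le q_{r,p}(A)\le\max\Big\{\rho(A)^2,\Big(1+\frac{p-2}r\Big)\frac{\mathcal E(A)}r\Big\},\qquad p\ge2 .
$$
Each additional moment thus costs at most one unit of rank. A lower bound involving the trace shows that the linear dependence on $p$ cannot be improved.

We then allow the distribution to follow a predetermined periodic schedule, with the draws still independent. Such schedules cannot improve mean-square growth. They can bring the worst sample path close to it. If $w_r(A)$ is the optimal growth factor of the squared norm along the worst path, our main result is
$$
q_r(A)\le w_r(A)\le\max\Big\{\rho(A)^2,\Big(1+9\sqrt{\frac{\ln r}r}\Big)\frac{\mathcal E(A)}r\Big\}.
$$
It holds for every real matrix and every rank. The two sides agree at $r=1$, and their ratio tends to one as $r\to\infty$, uniformly in $A$ and $d$. We also prove that $w_r(A)>q_r(A)$ can occur, so some correction is necessary.

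## 2 Related work

Most optimality results for unbiased low-rank approximation concern second moments. Wang et al. (2018) sampled singular components under a budget on their expected number. Benzing et al. (2019) and Barnes et al. (2025) minimized the Frobenius error under a hard rank bound. Related samplers are used for backpropagation (Bakong et al., 2026), accelerated optimization (Omiya et al., 2026), and truncation of quantum states (Harrow et al., 2025). The sign sample above appears in the online gradient estimator of Tallec and Ollivier (2017). The closest work is Liu (2026), which supplies our model, the mean-square optimum, and the lower bounds by $q_r(A)$.

The worst-case growth of products from a fixed set of matrices is the joint spectral radius (Rota and Strang, 1960). For a set of $N$ matrices, it is within a factor $N^{1/p}$ of the $L^p$ growth rate under uniform sampling (Protasov, 1997; Blondel and Nesterov, 2005). Section 5.3 uses this counting idea, choosing a new small set with the prescribed mean at each step. At rank one, the problem is related to nuclear operators on Banach spaces, whose eigenvalues need only be square summable (König, 1986; Reinov, 2021). The alternating construction is a finite-dimensional counterpart of that phenomenon.

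Our moment bound is proved by summing second-order optimality conditions over many directions. Mei et al. (2017) used this strategy to compare rank-constrained local optima with semidefinite relaxations. In the proof of the strict gap, we meet sequences of projections whose outcomes reveal nothing about the state, as in the dark subspaces of Maassen and Kümmerer (2006).

## 3 Higher-moment bounds and sampling

### 3.1 Setting and mean-square results

Throughout, $r\ge1$ is an integer, $p\ge2$ is real, and $\|\cdot\|$ is the Euclidean or operator norm. A law is *admissible* for $A$ if it has mean $A$, finite second moment, and rank at most $r$ almost surely. For independent samples, write $\Phi_k=R_{k-1}\cdots R_0$. If all samples have the same law $\mu$, set
$$
g_p(\mu)=\limsup_{k\to\infty}\ \sup_{\|x\|=1}\big(\mathbb E\|\Phi_kx\|^p\big)^{2/(pk)} .
$$
Let $q_{r,p}(A)$ be the infimum of $g_p(\mu)$ over admissible laws with finite $p$th moment. Then $q_{r,2}(A)=q_r(A)$.

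We use three facts from Liu (2026), found in Appendix C.4, Lemma A.1, and Section 4.2 of that paper.

- **(F1)** Independent admissible samples, possibly with different laws, satisfy $\sup_{\|x\|=1}\mathbb E\|\Phi_kx\|^2\ge q_r(A)^k$ for all $k\ge1$.
- **(F2)** If a random square matrix $T$ has finite second moment and mean-square growth factor below $c$, then $\mathbb E[T^\top PT]\preceq cP$ for some $P\succ0$.
- **(F3)** The closure of the real similarity class of $A$ contains a block-diagonal matrix with the same eigenvalues, whose blocks are scalars or scaled plane rotations. Its squared operator and Frobenius norms are $\rho(A)^2$ and $\mathcal E(A)$.

### 3.2 Exchanging rank for moments

We allow the sample to form only part of the update. Fix $F\in\mathbb R^{d\times d}$, a matrix $G\in\mathbb R^{d\times m}$ of full column rank, and a matrix $H\in\mathbb R^{n\times d}$ of full row rank. Put
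$$
T(R)=F+GRH .
$$
The iteration of Section 1 has $F=0$ and $G=H=I$.

**Theorem 3.1 (Rank for moments).** *Let $S$ be a random $m\times n$ matrix with mean $B$ such that $\mathbb E\|T(S)x\|^2\le c\|x\|^2$ for all $x$. Suppose that one of the following holds:*

*(a) $F=0$ and $\mathbb E\operatorname{rank}S\le r^2/(r+p-2)$;*

*(b) $\operatorname{rank}S\le r-4(p-2)$ almost surely.*

*Then, for every $c'>c$, there is a finitely supported random matrix $R$ with mean $B$ and rank at most $r$ such that*
$$
\big(\mathbb E\|T(R)x\|^p\big)^{2/p}\le c'\|x\|^2\qquad\text{for all }x .
$$

Since $r^2/(r+p-2)\ge r-(p-2)$, the extra rank is additive in both cases. It depends on neither the dimension, the original rank, nor the gap $c'-c$.

### 3.3 Why the cost is additive

By duality, it suffices to study a minimizer, among matrices of rank at most $r$, of an averaged $p$th power minus a linear term. Freezing the weights at this minimizer gives a least-squares problem with a target matrix $Z$. First-order optimality shows that the minimizer keeps some singular components of $Z$ and omits the others.

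For $p>2$, the kept singular values $b_1,\dots,b_r$ need not be the largest. Let $h$ be the largest omitted one. When $F=0$, rotating the $i$th kept component toward it gives
$$
h^2\le b_i^2\big(1+(p-2)\alpha_i\big),\qquad \alpha_i\ge0,\qquad \sum_{i=1}^r\alpha_i\le1 .
$$
The bound on the sum means that all kept components together fall short by at most $(p-2)h^2$. An additional $p-2$ units of rank cover this deficit. Appendices A.1 and A.2 contain the proof.

## 4 Growth of Higher Moments

### 4.1 The upper bound and stability

Sampling singular components in nearly normal coordinates gives the second-moment bound required by Theorem 3.1(a). Define
$$
\bar q_{r,p}(A)=\max\Big\{\rho(A)^2,\Big(1+\frac{p-2}r\Big)\frac{\mathcal E(A)}r\Big\}.
$$

**Theorem 4.1 (Growth of the $p$th moment).** *For every $A$,*
$$
q_r(A)\le q_{r,p}(A)\le\bar q_{r,p}(A).
$$
*For each $c>\bar q_{r,p}(A)$, some matrix similar to $A$ has a finitely supported admissible law with $(\mathbb E\|Rx\|^p)^{2/p}\le c\|x\|^2$ for all $x$.*

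For $\rho(A)<1$, let $r_p(A)$ be the least rank with $q_{r,p}(A)<1$. Every integer $r>\mathcal E(A)+p-2$ has this property, so
$$
\mathcal E(A)<r_p(A)\le\mathcal E(A)+p-1 .
$$

### 4.2 The trace obstruction

The support of an admissible law contains a matrix with $|\operatorname{tr}R|\ge|\operatorname{tr}A|$. Its spectral radius is at least $|\operatorname{tr}A|/r$. A fixed law can therefore make every path decay only if $r>|\operatorname{tr}A|$. High moments detect the same obstruction.

**Proposition 4.2 (Trace obstruction).** *For $0<t<1$,*
$$
q_{r,p}(A)\ge t^2(1-t)^{2d/p}\,\frac{(\operatorname{tr}A)^2}{r^2}.
$$
*Consequently, with the supremum taken over all dimensions,*
$$
\frac{\lfloor p\rfloor}{64}\le\sup_{\rho(A)<1}\big(r_p(A)-\mathcal E(A)\big)\le p-1 .
$$

### 4.3 Iterations with a sampled block

Gradient descent on a strongly convex quadratic, with the gradient multiplied by a sketch of mean $I$, has the form $x_{k+1}=T(R_k)x_k$. Momentum methods have the same form on a doubled state. Theorem 3.1(b) applies to all such iterations.

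**Corollary 4.3.** *Suppose that a law of rank at most $s\ge1$ and finite second moment gives $x_{k+1}=T(R_k)x_k$ a mean-square growth factor below $c$. Then a finitely supported law with the same mean and rank at most $s+\lceil4(p-2)\rceil$ gives it a $p$th-moment growth factor below $c$.*

The results of this section are proved in Appendix A.3.

## 5 Stability on Every Sample Path

### 5.1 Schedules and reduction to diagonal means

A *schedule* is a deterministic sequence $\mu_0,\mu_1,\dots$ of finitely supported admissible laws. Let $w_r(A)$ be the infimum of the numbers $c>0$ for which some schedule and some constant $K$ satisfy
$$
\|R_{k-1}\cdots R_0\|^2\le Kc^k\qquad\text{for all }k\text{ and all }R_j\in\operatorname{supp}\mu_j .
$$
By (F1), $w_r(A)\ge q_r(A)$.

Periodic schedules suffice. Given $c'>c$, choose $n$ with $Kc^n\le(c')^n$ and repeat the first $n$ laws. For a new constant $K'$, every path then satisfies
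$$
\|R_{k-1}\cdots R_j\|^2\le K'(c')^{k-j},\qquad 0\le j\le k. \tag{5.1}
$$
This bound survives even an adversarial choice of samples from the supports.

A schedule can absorb the phases of the eigenvalues, and rare samples can absorb the Jordan links.

**Lemma 5.1.** *The quantity $w_r(A)$ is invariant under similarity and nonincreasing in $r$. For $t>0$,*
$$
w_r(tA)=t^2w_r(A),\qquad w_{r+s}(A\oplus A')\le\max\{w_r(A),w_s(A')\}.
$$
*Moreover, $w_r(A)\le w_r(D)$ for $D=\operatorname{diag}(|\lambda_1(A)|,\dots,|\lambda_d(A)|)$.*

Zero entries of $D$ require no rank and can be deleted. We call the numbers $\omega_i=D_{ii}^2>0$ the *weights*.

### 5.2 Alternating signs and coordinates

The example of Section 1 extends to any group of coordinates with total weight at most one. Call a positive vector $\pi$ *$r$-packable* if its indices can be divided into at most $r$ groups, on each of which $\pi$ sums to at most one. The groups may change over time.

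**Lemma 5.2 (Signs and coordinates).** *If $\pi^{(1)},\dots,\pi^{(L)}$ are $r$-packable and $\prod_l\pi^{(l)}_i\ge\omega_i^L$ for every $i$, then $w_r(D)\le1$.*

Taking $L=r=1$ and rescaling gives $w_1(A)=\mathcal E(A)=q_1(A)$. At higher rank, a fixed packing can waste nearly half of the budget. Letting two groups share a rank during part of each period recovers most of this loss.

**Proposition 5.3 (An explicit schedule).** *If $\rho(A)<1$ and $r\ge1.07\,\mathcal E(A)+2$, then $w_r(A)<1$.*

### 5.3 From one high moment to all paths

To remove the remaining constant factor, we return to Theorem 4.1. At each time, list all states reachable from the coordinate vectors, and add the $p$th powers of their norms. A law that contracts the $p$th moment can be reweighted so that none of its samples increases a given upper bound on this sum. Carathéodory's theorem then reduces its support to $d^2+1$ matrices without changing the mean. The bound grows by a factor $d^2+1$ per step, and it controls every individual path.

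**Proposition 5.4.** *For every $A\in\mathbb R^{d\times d}$ and $p\ge2$,*
$$
w_r(A)\le(d^2+1)^{2/p}\,\bar q_{r,p}(A).
$$

### 5.4 The dimension-free bound

The two constructions complement each other. Small weights can be packed with little waste, however many there are. Weights near one can be kept deterministically. The number of remaining weights is bounded in terms of $r$ alone, so Proposition 5.4 applies to them without any dependence on $d$.

**Theorem 5.5 (Growth on every sample path).** *For every $A\in\mathbb R^{d\times d}$ and every $r\ge1$,*
$$
q_r(A)\le w_r(A)\le\max\Big\{\rho(A)^2,\Big(1+9\sqrt{\frac{\ln r}r}\Big)\frac{\mathcal E(A)}r\Big\}.
$$
*In particular, suppose that $\rho(A)<1$, $\mathcal E=\mathcal E(A)\ge3$, and*
$$
r>\mathcal E+9\sqrt{\mathcal E\ln\mathcal E}.
$$
*Then a periodic schedule makes every sample path converge exponentially.*

No independent sampling scheme is even mean-square stable when $r\le\mathcal E$, so the leading term is optimal.

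Pathwise stability also gives Gaussian error tails when the samples are used to solve $(I-A)x=f$.

**Corollary 5.6.** *If $w_r(A)<1$, there are a periodic schedule and a constant $K$ with the following property. For $x_0=0$ and $x_{k+1}=R_kx_k+f$, every path satisfies $\|x_k\|\le K\|f\|$. With independent draws, for all $n\ge1$ and $t>0$,*
$$
\mathbb P\bigg(\Big\|\frac1n\sum_{k<n}x_k-(I-A)^{-1}f\Big\|>K\|f\|\Big(\frac1n+\frac t{\sqrt n}\Big)\bigg)\le2d\,e^{-t^2}.
$$

### 5.5 When the mean-square factor is out of reach

Equality at rank one might suggest that $w_r=q_r$ always holds. For $A=I_d$, equality would force arbitrarily long sequences of random projections that retain exactly the fraction $r/d$ of the squared norm of every reachable state. When $r/d>1/2$, each such step strictly enlarges the span of the matrices $xx^\top$ over the reachable states $x$. This cannot continue indefinitely.

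**Proposition 5.7 (A strict gap).** *If $d/2<r<d$, then $w_r(I_d)>q_r(I_d)=d/r$.*

Appendix B proves the results of this section.

### 5.6 Numerical illustration

Let $A=0.008\,I_d$ with $d=10^6$, so that $\mathcal E(A)=64$ and $\operatorname{tr}A=8000$. For $A=aI_d$, sampling $r$ coordinates uniformly stabilizes the $p$th moment exactly when $r>d\,a^{p/(p-1)}$. The table lists the least stabilizing ranks.

| Requirement | Coordinate sampler | Best fixed law | Best schedule |
|---|---:|---:|---:|
| Second moment | 65 | 65 | 65 |
| Fourth moment | 1601 | at most 66 | 65 |
| Tenth moment | 4679 | at most 72 | 65 |
| Every path | 8001 | 8001 | 65 |

The fixed-law column follows from Theorem 4.1 and the trace obstruction. For the last column, divide the coordinates into 65 groups of weight below $0.985$ and apply Lemma 5.2 after rescaling.

## 6 Conclusion and Discussion

The quantity $\mathcal E(A)$ determines, to leading order, the rank needed to stabilize any fixed moment of order at least two and the rank needed to stabilize every sample path. The exploding paths of mean-square optimal samplers are therefore avoidable. A fixed law controls the $p$th moment with $\Theta(p)$ extra rank in the worst case, and a periodic schedule controls all paths with $O(\sqrt{\mathcal E\log\mathcal E})$ extra rank.

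Two matters remain open. First, Proposition 5.7 shows that the pathwise correction is nonzero but does not identify its order. Second, Theorem 3.1 is an existence result. Proposition 5.3 is explicit once spectral coordinates are known, but we have no efficient construction with leading constant one. The period and the prefactor in (5.1) depend on $A$, and we have not optimized them.

## References

- Bakong, K., Massoulié, L., Oyallon, E., and Scaman, K. Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701, 2026.
- Barnes, L. P., Cameron, S., and Howard, B. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.
- Benzing, F., Gauy, M. M., Mujika, A., Martinsson, A., and Steger, A. Optimal Kronecker-sum approximation of real time recurrent learning. *ICML*, 2019.
- Blondel, V. D. and Nesterov, Y. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.* 27, 2005.
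- Fan, K. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.
- Harrow, A. W., Lowe, A., and Witteveen, F. Randomized truncation of quantum states. arXiv:2510.08518, 2025.
- John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.
- König, H. *Eigenvalue Distribution of Compact Operators*. Birkhäuser, 1986.
- Liu, K. Unbiased low-rank approximation for repeated matrix–vector multiplication: stability and optimal sampling. arXiv:2611.00787, 2026.
- Maassen, H. and Kümmerer, B. Purification of quantum trajectories. In *Dynamics & Stochastics*, IMS, 2006.
- Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. arXiv:1703.08729, 2017.
- Omiya, G., Poirion, P.-L., and Takeda, A. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
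- Protasov, V. Yu. The generalized joint spectral radius. A geometric approach. *Izv. Math.* 61, 1997.
- Reinov, O. I. On products of nuclear operators. arXiv:2105.01247, 2021.
- Rota, G.-C. and Strang, G. A note on the joint spectral radius. *Indag. Math.* 22, 1960.
- Tallec, C. and Ollivier, Y. Unbiased online recurrent optimization. arXiv:1702.05043, 2017.
- Wang, H., Sievert, S., Liu, S., Charles, Z., Papailiopoulos, D., and Wright, S. ATOMO: communication-efficient learning via atomic sparsification. *NeurIPS*, 2018.

## A Proofs of the moment results

### A.1 A comparison at a rank-constrained minimizer

**Lemma A.1.** *Assume the hypotheses of Theorem 3.1. Let $\nu$ be a finite measure with full support on the unit sphere, let $\varepsilon>0$, and let $W\in\mathbb R^{m\times n}$. Then*
$$
\Psi(R)=\frac2p\int\big(\|T(R)x\|^2+\varepsilon\big)^{p/2}d\nu(x)-2\langle W,R\rangle
$$
*has a minimizer $R_*$ among matrices of rank at most $r$. Define*
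$$
\ell(x)=\|T(R_*)x\|^2+\varepsilon,\qquad d\tilde\nu=\ell^{p/2-1}d\nu,\qquad Q(R)=\int\|T(R)x\|^2d\tilde\nu-2\langle W,R\rangle .
$$
*Then $Q(R_*)\le\mathbb EQ(S)$.*

*Proof.* The map $R\mapsto GRH$ is injective. Hence $S$ has finite second moment and $\Psi$ is coercive. The rank constraint is closed, so $R_*$ exists. Write $\kappa=p-2$.

*Normalization.* Write $G=UC$, with $U^\top U=I$ and $C$ invertible. The matrix $M=\int Hxx^\top H^\top d\tilde\nu$ is positive definite. Set
$$
Y=CRM^{1/2},\qquad z=M^{-1/2}Hx,\qquad \eta=\ell(x)^{-1/2}U^\top T(R_*)x .
$$
Then $T(R)x=Fx+UYz$, $\int zz^\top d\tilde\nu=I$, and $\|\eta\|\le1$. The change of variables preserves rank, and
$$
Q(R)=\|Y-Z\|_F^2+\text{constant}
$$
for some matrix $Z$. Let $Y_*$ correspond to $R_*$.

Consider a polynomial curve $Y(t)$ with $Y(0)=Y_*$ and $Y'(0)=\dot Y$. Along it, $\|T(R)x\|^2$ changes by $\Delta=2t\sqrt\ell\,\langle\eta,\dot Yz\rangle+O(t^2)$. Since $\ell\ge\varepsilon$, we have uniformly on the sphere
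$$
\tfrac2p(\ell+\Delta)^{p/2}=\tfrac2p\ell^{p/2}+\ell^{p/2-1}\Delta+\tfrac\kappa4\ell^{p/2-2}\Delta^2+O(|\Delta|^3).
$$
The change in $\Psi$ is therefore
$$
\|Y(t)-Z\|_F^2-\|Y_*-Z\|_F^2+\kappa t^2\int\langle\eta,\dot Yz\rangle^2d\tilde\nu+O(|t|^3). \tag{A.1}
$$
This is nonnegative whenever the curve has rank at most $r$.

*First-order conditions.* Every such curve satisfies $\langle Z-Y_*,\dot Y\rangle=0$. If $\operatorname{rank}Y_*<r$, the curves $Y_*+tuv^\top$ give $Z=Y_*$. When $Z=Y_*$, the matrix $R_*$ minimizes $Q$ globally and we are done. Assume that $\operatorname{rank}Y_*=r$ and $Z\ne Y_*$.

The curves $(I+tE)Y_*$ and $Y_*(I+tE)$ give $(Z-Y_*)Y_*^\top=0$ and $Y_*^\top(Z-Y_*)=0$. Take compact singular value decompositions
$$
Y_*=\sum_{i=1}^rb_iu_iv_i^\top,\qquad Z-Y_*=\sum_jh_j\hat u_j\hat v_j^\top,\qquad h_1\ge h_2\ge\cdots .
$$
The vectors $u_i,\hat u_j$ are jointly orthonormal, as are $v_i,\hat v_j$. Thus the $b_i$ and $h_j$ together are the nonzero singular values of $Z$.

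Let $\Sigma(k)$ be the sum of the $k$ largest squared singular values of $Z$. The Eckart–Young theorem gives $\|Y-Z\|_F^2\ge\|Z\|_F^2-\Sigma(\operatorname{rank}Y)$. Since $\|Y_*-Z\|_F^2=\|Z\|_F^2-\sum_ib_i^2$, it remains to prove
$$
\mathbb E\,\Sigma(\operatorname{rank}S)\le\sum_{i=1}^rb_i^2 . \tag{A.2}
$$

*Second-order conditions.* For $a\in\mathbb R$, the curve
$$
Y(t)=Y_*-b_iu_iv_i^\top+(b_iu_i+ta\hat u_j)(v_i+t\hat v_j)^\top
$$
has rank at most $r$. It changes $\|Y-Z\|_F^2$ by $t^2(b_i^2+a^2-2ah_j)+t^4a^2$. Hence (A.1) gives
$$
2ah_j-a^2-b_i^2\le\kappa\int\big(b_i\langle\eta,u_i\rangle\langle z,\hat v_j\rangle+a\langle\eta,\hat u_j\rangle\langle z,v_i\rangle\big)^2d\tilde\nu . \tag{A.3}
$$
Put
$$
\alpha_{ij}=\int\langle\eta,u_i\rangle^2\langle z,\hat v_j\rangle^2d\tilde\nu,\qquad \beta_{ij}=\int\langle\eta,\hat u_j\rangle^2\langle z,v_i\rangle^2d\tilde\nu .
$$
From $\|\eta\|\le1$ and $\int zz^\top d\tilde\nu=I$, we get $\sum_i\alpha_{ij}\le1$ for each $j$ and $\sum_j\beta_{ij}\le1$ for each $i$.

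*Case (a).* Here $\eta$ is a multiple of $Y_*z$, so $\langle\eta,\hat u_j\rangle=0$. Taking $j=1$ and $a=h_1$ in (A.3) gives $h_1^2\le b_i^2(1+\kappa\alpha_{i1})$. By Cauchy–Schwarz,
$$
\sum_i\min\{b_i^2,h_1^2\}\ge h_1^2\sum_i\frac1{1+\kappa\alpha_{i1}}\ge\frac{h_1^2r^2}{r+\kappa}\ge h_1^2\,\mathbb E\operatorname{rank}S .
$$
Every $h_j$ is at most $h_1$, so $\Sigma(k)\le kh_1^2+\sum_i(b_i^2-h_1^2)_+$ for all $k$. Substituting $k=\operatorname{rank}S$ and taking expectations proves (A.2).

*Case (b).* The right side of (A.3) is at most $2\kappa(b_i^2\alpha_{ij}+a^2\beta_{ij})$. Choosing $a=h_j/(1+2\kappa\beta_{ij})$ gives
$$
\frac{h_j^2}{1+2\kappa\alpha_{ij}}\le b_i^2(1+2\kappa\beta_{ij}). \tag{A.4}
$$
Let $s=\lfloor r-4\kappa\rfloor$ and select the $s$ largest singular values of $Z$. Let $J$ index the selected $h_j$, and let $I$ index the unselected $b_i$. Write $l=|J|$ and $k=|I|=r-s+l\ge l+4\kappa$. For (A.2), it suffices to show $\sum_Jh_j^2\le\sum_Ib_i^2$. This is clear if $l=0$. Otherwise, sum (A.4) over $I\times J$ and use Cauchy–Schwarz on the left:
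$$
\frac{k^2}{k+2\kappa}\sum_{j\in J}h_j^2\le(l+2\kappa)\sum_{i\in I}b_i^2 .
$$
Since $(l+2\kappa)(k+2\kappa)\le(k-2\kappa)(k+2\kappa)\le k^2$, the claim follows. ∎

### A.2 From the comparison to a sampling law

*Proof of Theorem 3.1.* Every matrix is an average of finitely many matrices of rank at most one. Hence the finitely supported laws $\mu$ with mean $B$ and rank at most $r$ form a nonempty convex set. Let $\nu$ range over the weakly compact convex set of probability measures on the unit sphere. The function
$$
(\mu,\nu)\mapsto\int\mathbb E_\mu\|T(R)x\|^pd\nu(x)
$$
is affine in each argument and continuous in $\nu$. Under these conditions, $\inf_\mu\max_\nu=\max_\nu\inf_\mu$ (Fan, 1953). It suffices to show that the infimum over $\mu$ is at most $c^{p/2}$ for each fixed $\nu$.

Let $f(R)=\int\|T(R)x\|^pd\nu$. Let $\check f(X)$ be the infimum of $\mathbb Ef(R)$ over finitely supported laws with mean $X$ and rank at most $r$. This function is convex and finite everywhere, so it has a subgradient at $B$, which we write as $pW$. For every $R$ of rank at most $r$,
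$$
\check f(B)\le f(R)-p\langle W,R-B\rangle . \tag{A.5}
$$

Apply Lemma A.1 with this $W$ and the measure $\nu_\varepsilon=\nu+\varepsilon\sigma$, where $\sigma$ is the uniform probability measure on the sphere. The hypothesis on $S$ gives $Q(R_*)\le\int c\,d\tilde\nu-2\langle W,B\rangle$. Therefore
$$
2\langle W,R_*-B\rangle\ge\int\ell^{p/2-1}\big(\ell-(c+\varepsilon)\big)d\nu_\varepsilon\ge\frac2p\int\big(\ell^{p/2}-(c+\varepsilon)^{p/2}\big)d\nu_\varepsilon ,
$$
where the last step uses convexity of $u\mapsto u^{p/2}$. Since $f(R_*)\le\int\ell^{p/2}d\nu_\varepsilon$, inequality (A.5) yields
$$
\check f(B)\le(1+\varepsilon)(c+\varepsilon)^{p/2}.
$$
Let $\varepsilon\downarrow0$. ∎

### A.3 Growth factors and the trace obstruction

*Proof of Theorem 4.1.* The lower bound follows from (F1) and Jensen's inequality. Choose $c_0$ with $\bar q_{r,p}(A)<c_0<c$. By (F3), some $B$ similar to $A$ satisfies
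$$
\|B\|^2\le c_0,\qquad\|B\|_F^2\le\frac{c_0r^2}{r+p-2}.
$$
Let $\sigma_i$ be the nonzero singular values of $B$. Form $S$ by keeping the $i$th singular component with probability $\sigma_i^2/c_0$, independently, and dividing it by that probability. Then
$$
\mathbb ES=B,\qquad\mathbb E[S^\top S]\preceq c_0I,\qquad\mathbb E\operatorname{rank}S=\|B\|_F^2/c_0 .
$$
Theorem 3.1(a) supplies the stated law. Successive conditioning gives $g_p\le c$, and transforming back by the similarity preserves this factor. ∎

*Proof of Proposition 4.2.* Let $\mu$ be admissible with finite $p$th moment, and let $\gamma>\sqrt{g_p(\mu)}$. The convergent series
$$
\|x\|_\mu^p=\sum_{k\ge0}\gamma^{-kp}\,\mathbb E\|\Phi_kx\|^p
$$
defines a norm. Shifting the series shows that $\mathbb E\|Rx\|_\mu^p\le\gamma^p\|x\|_\mu^p$. Let $\mathcal K$ be the unit ball of this norm, and write $\|R\|_\mu$ for the induced operator norm.

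Fix $R\ne0$. Choose $x_0\in\mathcal K$ and a linear functional $\varphi$ with $\varphi(x_0)=\|R\|_\mu$ and $|\varphi(x)|\le\|Rx\|_\mu$ for all $x$. The set $tx_0+(1-t)(\mathcal K\cap\{\varphi\ge0\})$ and its negative are disjoint subsets of $\mathcal K$. Their total relative volume is $(1-t)^d$, and $|\varphi|\ge t\|R\|_\mu$ on both. Averaging over $x$ uniform in $\mathcal K$ and over $R\sim\mu$ gives
$$
t^p(1-t)^d\,\mathbb E\|R\|_\mu^p\le\gamma^p .
$$
Since $|\operatorname{tr}R|\le r\rho(R)\le r\|R\|_\mu$, Jensen's inequality proves the first claim.

Now take $d=\lfloor p\rfloor$, $t=1/2$, and $A=I_d/8$. Then $q_{r,p}(A)\ge(d/(32r))^2$, so $r_p(A)>d/32=\mathcal E(A)+d/64$. The upper bound was obtained in Section 4.1. ∎

*Proof of Corollary 4.3.* Let $S$ have the given law. By (F2), $\mathbb E[T(S)^\top PT(S)]\preceq c_0P$ for some $P\succ0$ and $c_0<c$. Apply Theorem 3.1(b) to $P^{1/2}FP^{-1/2}$, $P^{1/2}G$, and $HP^{-1/2}$, with $c_0<c'<c$. Iterating the resulting one-step bound proves the claim. ∎

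## B Proofs of the pathwise results

### B.1 Reduction to diagonal means

*Proof of Lemma 5.1.* The first assertions follow by conjugating schedules, rescaling them, and taking direct sums.

Let $N$ be the block-diagonal matrix in (F3). After ordering the entries of $D$, we have $N=OD$ with $O$ orthogonal and commuting with $D$. If $Y_k$ has mean $D$, then $O^{k+1}Y_kO^{-k}$ has mean $N$. The product of the first $k$ such samples is $O^kY_{k-1}\cdots Y_0$. Thus $w_r(N)\le w_r(D)$.

Let $c>w_r(N)$. Choose $n$ finitely supported admissible laws for $N$ such that all products $R_{n-1}\cdots R_0$ have squared norm below $c^n$. There are matrices $N+\Delta$ similar to $A$ with $\Delta$ arbitrarily small. If $\Delta=0$ is possible, we are done.

Otherwise, put $\tau=\|\Delta\|_F^{1/2}<1$ and modify each law as follows. With probability $1-\tau$, use $R/(1-\tau)$. With probability $\tau/d$ for each $i$, use $(d/\tau)e_ie_i^\top\Delta$. The new laws are admissible for $N+\Delta$. As $\Delta\to0$, their support points tend to the old ones or to zero, so the strict bound on products persists. Repeating these laws gives $w_r(A)\le c$. ∎

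### B.2 The explicit schedules

*Proof of Lemma 5.2.* Increase the entries of each $\pi^{(l)}$ until every group sums to one. Set
$$
\Gamma_0=I,\qquad\Gamma_l=\Gamma_{l-1}\operatorname{diag}\big(\omega_i/\pi_i^{(l)}\big).
$$
Round $l$ consists of two steps. For each group $J$ of $\pi^{(l)}$, let $\xi_J$ have independent signs on $J$ and zeros elsewhere. Independently, draw $i(J)\in J$ with probabilities $\pi_i^{(l)}$. Use, in this order,
$$
R'=\sum_JD\Gamma_{l-1}\xi_J\xi_J^\top\Gamma_{l-1}^{-1},\qquad R''=\sum_J\frac{e_{i(J)}e_{i(J)}^\top D}{\pi^{(l)}_{i(J)}} .
$$
Both have mean $D$ and rank at most $r$. For $j\in J$,
$$
R''R'\,\Gamma_{l-1}e_j=\pm R''D\Gamma_{l-1}\xi_J=\pm\Gamma_le_{i(J)} .
$$
After $L$ rounds, each $e_j$ is mapped to some $\pm\Gamma_Le_i$. The entries of $\Gamma_L$ are at most one, so every product over these $2L$ steps has $\ell_1$ operator norm at most one. Repeat the rounds periodically. ∎

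We will use the following packing twice. Given weights at most one, start from singletons and merge two groups whenever their total weight is at most one. At the end, any two groups have total weight above one. Thus at most one group has weight at most $1/2$. Also, either there is a single group, or there are fewer than $2\sum_i\omega_i$ groups.

*Proof of Proposition 5.3.* By Lemma 5.1 and a slight rescaling, it suffices to prove $w_r(D)\le1$ when all $\omega_i\le1$ and $r\ge1.067\sum_i\omega_i+2$.

Use the packing above. If a group has weight at most $1/2$, reserve one rank for it and set $\pi_i^{(l)}=\omega_i$ there. Write the weights of the other groups as $P_b=2^{-t_b}$, with $0\le t_b<1$.

Let $L=200$ and $n_b=\lfloor Lt_b\rfloor$. Mark group $b$ in $n_b$ rounds, dealing out the marks cyclically, one group after another. No group is marked twice in a round, and each round receives at least $\lfloor\sum_bn_b/L\rfloor$ marks. For $i$ in group $b$, put $\pi_i^{(l)}=\omega_i/(2P_b)$ if the group is marked in round $l$, and $\pi_i^{(l)}=\omega_i/P_b$ otherwise. Then
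$$
\prod_l\pi_i^{(l)}=\omega_i^L\,2^{Lt_b-n_b}\ge\omega_i^L .
$$
In each round, the marked groups can be merged in pairs. This saves at least $\lfloor\sum_bn_b/(2L)\rfloor$ groups. The number remaining is at most
$$
2+\sum_b\Big(1-\frac{t_b}2+\frac1{2L}\Big)\le2+1.067\sum_bP_b\le r .
$$
Here we used $\max_t(1-t/2)2^t=2/(e\ln2)<1.062$ and $1/(2L)\le P_b/200$. Lemma 5.2 applies. ∎

### B.3 The dimension-free bound

*Proof of Proposition 5.4.* Put $N=d^2+1$. By homogeneity, it suffices to show $w_r(A)\le N^{2/p}$ when $\bar q_{r,p}(A)<1$. After a similarity, Theorem 4.1 gives a finitely supported admissible law $\mu$ and a number $c<1$ with $\mathbb E\|Rx\|^p\le c^{p/2}\|x\|^p$ for all $x$.

Start with the list $\mathcal X_0=(e_1,\dots,e_d)$. Suppose that a finite list $\mathcal X_k$ satisfies
$$
\sum_{x\in\mathcal X_k}\|x\|^p\le dN^k . \tag{B.1}
$$
Define a seminorm on matrices by
$$
\phi(R)=\Big(\frac1{dN^k}\sum_{x\in\mathcal X_k}\|Rx\|^p\Big)^{1/p}.
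$$
Then $\mathbb E_\mu\phi\le\sqrt c<1$. The function $a(R)=\phi(R)+1-\mathbb E_\mu\phi$ is positive, has mean one, and dominates $\phi$. Consequently,
$$
A=\sum_R\mu(R)\,a(R)\,\frac R{a(R)}
$$
expresses $A$ as a convex combination of matrices with rank at most $r$ and $\phi\le1$. By Carathéodory's theorem, at most $N$ of them suffice. Let $\mu_k$ be the resulting law. Let $\mathcal X_{k+1}$ list all $Rx$ with $R\in\operatorname{supp}\mu_k$ and $x\in\mathcal X_k$, keeping repetitions. It satisfies (B.1) with $k+1$ in place of $k$.

The construction is deterministic, so it defines a schedule. Along every path, $\sum_j\|\Phi_ke_j\|^p\le dN^k$. Hölder's inequality gives $\|\Phi_k\|_F^2\le dN^{2k/p}$. ∎

*Proof of Theorem 5.5.* The lower bound is (F1). Put $\delta=\sqrt{\ln r/r}$ and $\mathcal E=\sum_i\omega_i$. By Lemma 5.1, it suffices to prove $w_r(D)\le1$ under the assumptions
$$
\omega_i\le1,\qquad\mathcal E\le\frac r{1+9\delta}.
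$$
If $r=1$, the weights fit in one group. If $\delta\ge1/9$, then $2\mathcal E\le r$, and the packing of Appendix B.2 has at most $r$ groups. Lemma 5.2 with $L=1$ settles both cases.

Suppose that $0<\delta<1/9$, and set $\gamma=e^{2\delta}<2$ and $p=3\delta r\ge2$. The convex function $e^{2u}/(1-3u)$ equals one at $u=0$ and is below two at $u=1/9$. It is therefore at most $1+9u$ on this interval, which gives
$$
\gamma\mathcal E+p\le r . \tag{B.2}
$$
Divide the weights into three classes, with sums $\mathcal E_1,\mathcal E_2,\mathcal E_3$. An empty class needs no rank.

1. *Weights above $1/\gamma$.* There are at most $\gamma\mathcal E_1$ of them. Keep this block deterministic.

2. *Weights at most $1-1/\gamma$.* Fill groups in order, opening a new group only when the next weight does not fit. Every group but the last has weight above $1/\gamma$. By Lemma 5.2, rank at most $\gamma\mathcal E_2+1$ gives growth factor at most one.

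3. *The remaining weights.* Their number $n$ satisfies
$$
n\le\frac{\gamma\mathcal E}{\gamma-1}<\frac r{2\delta}<r^{3/2}.
$$
Hence $(n^2+1)^{2/p}\le r^{6/p}=\gamma$. Give this block $D_3$ the rank $s=\lceil\gamma\mathcal E_3+p-2\rceil$. Since $s^2/(s+p-2)\ge\gamma\mathcal E_3$, we have $\bar q_{s,p}(D_3)\le1/\gamma$. Proposition 5.4 yields $w_s(D_3)\le1$.

The three ranks sum to at most $\gamma\mathcal E+p$. Inequality (B.2) and the direct-sum property prove the upper bound.

For the last assertion, $\ln u/u$ decreases for $u\ge3$. The stated condition on $r$ therefore implies $(1+9\delta)\mathcal E(A)<r$. Thus $w_r(A)<1$, and (5.1) applies with $c'<1$. ∎

*Proof of Corollary 5.6.* Choose a schedule satisfying (5.1) with $c'<1$. Expanding the recursion and summing a geometric series bounds $\|x_k\|$ by a constant times $\|f\|$. Since $\rho(A)^2\le w_r(A)<1$, the matrix $I-A$ is invertible. Summing the recursion gives
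$$
(I-A)\sum_{k<n}x_k-nf=\sum_{k<n}(R_k-A)x_k-x_n .
$$
The terms $(R_k-A)x_k$ are martingale differences bounded by a constant times $\|f\|$. Apply the Azuma–Hoeffding inequality to each coordinate. ∎

### B.4 The strict gap

We use John's theorem in the following form (John, 1948). If the Euclidean unit ball $\mathbb B$ is the least-volume ellipsoid containing a symmetric convex body, then that body contains the support of a random unit vector $x$ with $\mathbb E[xx^\top]=I/d$.

*Proof of Proposition 5.7.* Let $\theta=r/d\in(1/2,1)$, $A=\sqrt\theta\,I$, and $L=d^2$. Suppose for a contradiction that $w_r(A)=1$.

*A limiting sequence.* For $\varepsilon>0$, choose a schedule with $\|\Phi_k\|\le Ke^{\varepsilon k}$ on every path. Put
$$
\mathcal K_0=\mathbb B,\qquad\mathcal K_{k+1}=\operatorname{conv}\bigcup_{R\in\operatorname{supp}\mu_k}R\mathcal K_k .
$$
These are symmetric convex bodies, because $\mathcal K_{k+1}\supseteq A\mathcal K_k$. Let $V_k\mathbb B$ be the least-volume ellipsoid containing $\mathcal K_k$, and set $Y_k=V_{k+1}^{-1}R_kV_k$. Each $V_{k+1}$ is determined up to a right orthogonal factor. Choose these factors successively so that $\mathbb EY_k\succ0$.

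Each sample $Y_k$ maps $V_k^{-1}\mathcal K_k$ into $V_{k+1}^{-1}\mathcal K_{k+1}\subseteq\mathbb B$. John's theorem gives $\|Y_k\|_F^2\le d$, and the rank bound then gives $\operatorname{tr}Y_k\le\sqrt{rd}=d\sqrt\theta$. By the arithmetic–geometric mean inequality,
$$
\frac{|\det V_k|}{|\det V_{k+1}|}=\det\frac{\mathbb EY_k}{\sqrt\theta}\le1 .
$$
Thus $\ln|\det V_k|$ is nondecreasing, starts at zero, and is at most $d(\ln K+\varepsilon k)$. On some window of $L$ consecutive steps, it increases by at most $2Ld\varepsilon$. Relabel this window as $0,\dots,L-1$. Let $x_0$ be a vector given by John's theorem for the normalized body at its start, independent of the samples.

The laws of $x_0,Y_0,\dots,Y_{L-1}$ are supported on compact sets that do not depend on $\varepsilon$. Take a weak subsequential limit as $\varepsilon\to0$. In the limit, $\mathbb EY_k/\sqrt\theta$ is positive semidefinite with trace at most $d$ and determinant one, so it equals $I$. We obtain independent variables such that $\mathbb E[x_0x_0^\top]=I/d$, $\mathbb EY_k=\sqrt\theta I$, and, almost surely,
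$$
\operatorname{rank}Y_k\le r,\qquad\|Y_k\|_F^2\le d .
$$
Moreover, the vectors $x_k=Y_{k-1}\cdots Y_0x_0$ have norm at most one for $0\le k\le L$.

*The samples are scaled projections.* Let $\Pi_k$ be the orthogonal projection onto the range of $Y_k$. Since $\Pi_kY_k=Y_k$,
$$
\|Y_k-\theta^{-1/2}\Pi_k\|_F^2\le2d-2\theta^{-1/2}\operatorname{tr}Y_k .
$$
The right side has mean zero. Hence $Y_k=\theta^{-1/2}\Pi_k$ almost surely and $\mathbb E\Pi_k=\theta I$. By induction, $\mathbb E[x_kx_k^\top]=I/d$, which forces $\|x_k\|=1$ almost surely. By independence and continuity, all $x\in\operatorname{supp}x_k$ and $\Pi\in\operatorname{supp}\Pi_k$ satisfy
$$
x^\top(\Pi-\theta I)x=0,\qquad\theta^{-1/2}\Pi x\in\operatorname{supp}x_{k+1}. \tag{B.3}
$$

*A dimension count.* Let $\mathcal V_k=\operatorname{span}\{xx^\top:x\in\operatorname{supp}x_k\}$. Each of these spaces contains $I$. By (B.3), $\Pi\mathcal V_k\Pi\subseteq\mathcal V_{k+1}$ for every $\Pi\in\operatorname{supp}\Pi_k$. Hence the map $\mathcal N(X)=\mathbb E[\Pi_kX\Pi_k]$ sends $\mathcal V_k$ into $\mathcal V_{k+1}$.

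For symmetric $X$, decomposing into blocks with respect to $\Pi$ gives $\|\Pi X\Pi\|_F^2\ge2\operatorname{tr}(\Pi X^2)-\|X\|_F^2$. Therefore
$$
\langle X,\mathcal N(X)\rangle\ge(2\theta-1)\|X\|_F^2 , \tag{B.4}
$$
and $\mathcal N$ is injective on symmetric matrices.

Fix $\Pi\in\operatorname{supp}\Pi_k$. The nonzero matrix $\Pi-\theta I=\Pi I\Pi-\theta I$ lies in $\mathcal V_{k+1}$, and it is orthogonal to $\mathcal V_k$ by (B.3). If it were $\mathcal N(X)$ for some $X\in\mathcal V_k$, then (B.4) would force $X=0$, which is impossible. Hence $\dim\mathcal V_{k+1}>\dim\mathcal V_k$ for every $k<L$. This gives $\dim\mathcal V_L>d^2$, a contradiction. ∎
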